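# A Short Convergence Proof for the Stochastic Proximal Gradient Algorithm Behind Snake

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic algorithm is studied in which every iteration chains $L$ random, possibly dependent, proximal gradient steps. Salim, Bianchi and Hachem showed that it converges almost surely to a minimizer, by comparing its trajectory with a differential inclusion. In this paper, their theorem is derived from one elementary inequality, the Robbins–Siegmund lemma and Fatou's lemma. The proof also needs less: second moments suffice, and neither the regularity condition on the step sizes nor the local moment bound on the subgradients is used. The convergence of the Snake algorithm for regularized problems over graphs follows.

## I. Introduction

Many estimation problems in learning and signal processing, among them trend filtering and inpainting over a graph, can be put in the form

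$$
\min_{x\in\mathsf X}\ H(x),\qquad H(x)=\sum_{i=1}^L\mathbb E\big[f_i(x,\xi^i)+g_i(x,\xi^i)\big]. \tag{1}
$$

Here $\mathsf X$ is a Euclidean space, $\xi=(\xi^1,\dots,\xi^L)$ is a random vector, the $f_i$ are convex and smooth in $x$, and the $g_i$ are convex in $x$. A natural method draws a fresh copy of $\xi$ at each iteration and makes one proximal gradient step on each of the $L$ terms in turn. Its almost sure convergence is the main theorem of Salim, Bianchi and Hachem [1, Th. 1].

Their proof, which builds on that of Bianchi and Hachem [2] for $L=1$, has two parts. The first shows that the distance to each minimizer converges, through an induction on moments weighted by products of the random Lipschitz constants. The second shows that the interpolated iterates form an asymptotic pseudotrajectory of a differential inclusion. It uses Ascoli's theorem, weak compactness in $\mathcal L^{1+\varepsilon}$ and maximal monotonicity, and it concludes by a result of [2]. The present paper proves the full theorem without the induction and without any of the tools of the second part.

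Let us review the related work. For $L=1$, direct supermartingale proofs are known under stronger hypotheses. Bertsekas [3] treats finite sums with bounded subgradients. Asi and Duchi [4] treat stochastic proximal point methods when the second moments of the subgradients are locally bounded. Pischke [5] obtains weak convergence of the stochastic proximal point method in Hadamard spaces, under a Lipschitz-type condition with a square integrable modulus. The closest argument to ours is due to Madariaga [6]. It covers the proximal gradient iteration with $L=1$ by means of two quasi-Fejér inequalities, and it uses a deterministic Lipschitz constant and a local second moment bound on the subgradients.

These hypotheses address a difficulty described in [7, Sec. 4.2]: a proximal step evaluates a random function at a point that depends on the same sample. The usual remedy is to move back to the previous iterate, at the price of a squared subgradient. Under the assumptions of [1], this price can have infinite expectation. Our proof never has to estimate it.

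Several of our ingredients are borrowed. The one-step proximal gradient inequality is classical [8, Lem. 2.3]. Centering at subgradients taken at a minimizer, absorbing the cross terms by Young's inequality, and applying the lemma of [9] are already done in [1], [2]. Bregman gaps along a pass through the functions appear in the analysis of random reshuffling [10]. The final separability argument is standard [3], [11], and the truncation is in the spirit of the classical proof of the strong law of large numbers. Our contribution is to combine them as described in the next section.

## II. Outline of the Proof and Paper Organization

Fix a minimizer $z$, and subtract from each $f_i+g_i$ an affine function supporting it at $z$, chosen so that the slopes sum to zero in expectation. The resulting gaps are *nonnegative*, and their expectations add up to $H-\min H$. Up to a centered term and a term of second order in the step size, an iteration decreases the squared distance to $z$ by a multiple of these gaps, evaluated at the intermediate iterates.

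We leave the gaps at those points. It is enough to find *one* cluster point that is a minimizer, and nonnegativity lets Fatou's lemma do this with no integrability condition. This replaces the differential inclusion.

The decrease holds only if the step size is small compared with the inverse of the random Lipschitz constant. Almost surely, this fails finitely many times. Finitely many errors, however large, form a summable sequence, which is all that the Robbins–Siegmund lemma asks. This replaces the induction on moments.

The theorem is stated in Sec. III and applied to Snake in Sec. IV. Its whole proof consists of Sec. V and the Appendix.

## III. The General Stochastic Proximal Gradient Algorithm

*Notations.* The random variables (r.v.) $\xi^i$ take values in a measurable space $\Xi$, and $\mu$ is the law of $\xi$ on $\Xi^L$. We put $h_i=f_i+g_i$. Gradients and subdifferentials refer to the first variable, and

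$$
\operatorname{prox}_g(x)=\arg\min_y\big\{g(y)+\tfrac12\|y-x\|^2\big\}.
$$

The set of minimizers of (1) is $\mathcal Z$.

### A. Problem and Algorithm

**Assumption 1.** For each $i\in\{1,\dots,L\}$:

1. The maps $f_i,g_i:\mathsf X\times\Xi\to\mathbb R$ are jointly measurable, and convex in the first variable.
2. The r.v. $f_i(x,\xi^i)$ and $g_i(x,\xi^i)$ are integrable for each $x$.
3. The map $f_i$ is differentiable in the first variable.

For $\gamma>0$ and $s^i\in\Xi$, set

$$
\mathsf T_{\gamma,i}(x,s^i)=\operatorname{prox}_{\gamma g_i(\cdot,s^i)}\big(x-\gamma\nabla f_i(x,s^i)\big).
$$

These maps are continuous in $x$ and measurable in $s^i$, hence jointly measurable. Let $(\xi_n)_{n\ge1}$ be independent copies of $\xi$, independent of the starting point $x_0$, and let $(\gamma_n)$ be deterministic positive steps. The algorithm is

$$
\bar x_{n+1}^0=x_n,\qquad \bar x_{n+1}^i=\mathsf T_{\gamma_{n+1},i}(\bar x_{n+1}^{i-1},\xi_{n+1}^i)\quad(1\le i\le L),\qquad x_{n+1}=\bar x_{n+1}^L. \tag{2}
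$$

The components $\xi^1,\dots,\xi^L$ may depend on one another in any way.

### B. Almost Sure Convergence

**Assumption 2.** $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

**Assumption 3.** For each $i$, the map $\nabla f_i(\cdot,\xi^i)$ is almost surely (a.s.) Lipschitz with constant $K_i(\xi^i)$, where $K_i:\Xi\to\mathbb R_+$ is measurable and $\mathbb E[K_i(\xi^i)^2]<\infty$.

**Assumption 4.** We have $\mathcal Z\neq\emptyset$, and for each $z\in\mathcal Z$ there are measurable maps $u_i:\Xi\to\mathsf X$ such that

$$
u_i(\xi^i)\in\partial h_i(z,\xi^i)\ \text{ a.s.},\qquad \mathbb E\|u_i(\xi^i)\|^2<\infty,\qquad \sum_{i=1}^L\mathbb E[u_i(\xi^i)]=0. \tag{3}
$$

**Theorem 1.** *Under Ass. 1–4, the sequence $(x_n)$ converges a.s. to a r.v. $X_\star$ with $\mathbb P(X_\star\in\mathcal Z)=1$. Each sequence $(\bar x_n^i)_n$, $0\le i\le L$, converges a.s. to the same limit.*

**Remark.** This contains [1, Th. 1], which has the same conclusion and the same Ass. 1. The other hypotheses of [1] are stronger:

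- In addition to Ass. 2, it requires $\gamma_{n+1}/\gamma_n\to1$.
- In Ass. 3, it requires all moments of $K_i(\xi^i)$.
- It requires Ass. 4 with $u_i=\nabla f_i(z,\cdot)+\varphi_i$, where $\varphi_i(\xi^i)\in\partial g_i(z,\xi^i)$ a.s. and both summands have a moment of order $2+\varepsilon$.
- Its Ass. 5 bounds a moment of order $1+\eta$ of the least-norm subgradients of the $g_i$ on each compact set. We make no such assumption.

## IV. The Snake Algorithm

Let $G=(V,E)$ be a finite undirected graph without self-loops, with $E\ne\emptyset$. The problem considered in [1] is

$$
\min_{x\in\mathbb R^V}\ F(x)+\sum_{\{v,w\}\in E}\phi_{\{v,w\}}(x(v),x(w)), \tag{4}
$$

where $F$ is convex and the $\phi_e:\mathbb R^2\to\mathbb R$ are convex and symmetric.

Snake draws a simple random walk of $L$ steps, started at a vertex chosen with probability proportional to its degree. It cuts the walk into consecutive maximal simple paths $\xi^1,\dots,\xi^L$, completing the list with paths of length zero. It then runs (2) with the following functions, defined for a path $p=(v_0,\dots,v_\ell)$:

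$$
f_i(x,p)=\frac{\ell}{L|E|}F(x),\qquad g_i(x,p)=\frac1L\sum_{k=1}^{\ell}\phi_{\{v_{k-1},v_k\}}(x(v_{k-1}),x(v_k)).
$$

**Theorem 2.** *Suppose that $F$ has a Lipschitz gradient, that (4) has a solution, and that Ass. 2 holds. Then the iterates of Snake, including the intermediate ones, converge a.s. to a common random solution of (4).*

*Proof.* The walk is stationary, so each step crosses a uniformly distributed edge. The lengths of the paths add up to $L$. Hence $H$ is the objective of (4) divided by $|E|$. The set $\Xi$ of paths is finite, so Ass. 1 and 3 hold. For $z\in\mathcal Z$, the sum rule for finitely many real-valued convex functions turns $0\in\partial H(z)$ into (3). Thus Th. 1 applies. ∎

## V. Proof of Th. 1

Fix $z\in\mathcal Z$ and maps $u_i$ as in (3). We discard a $\mu$-null set, so that the Lipschitz bounds of Ass. 3 and the inclusions in (3) hold for every $s=(s^1,\dots,s^L)$ under consideration. Write

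$$
K(s)=\max_iK_i(s^i),\qquad u(s)=\sum_iu_i(s^i),\qquad m(s)=\sum_i\|u_i(s^i)\|.
$$

Then $K$ and $m$ are square integrable, $\|u\|\le m$, and $\int u\,d\mu=0$. Define the gaps

$$
D_i(y,s)=h_i(y,s^i)-h_i(z,s^i)-\langle u_i(s^i),y-z\rangle .
$$

They are continuous in $y$, being convex and finite. By (3),

$$
D_i\ge0,\qquad \int\sum_iD_i(y,s)\,\mu(ds)=H(y)-H(z)\quad\text{for all }y\in\mathsf X. \tag{5}
$$

Given $x\in\mathsf X$, $\gamma>0$ and $s$, let $y^0=x$ and $y^i=\mathsf T_{\gamma,i}(y^{i-1},s^i)$ be the points visited in one iteration. Set

$$
Q_\gamma(x,s)=\sum_{i=1}^L\Big(2D_i(y^i,s)+\frac{\|y^i-y^{i-1}\|^2}{4\gamma}\Big),\qquad q_\gamma(x)=\int_{\{\gamma K\le1/2\}}Q_\gamma(x,s)\,\mu(ds).
$$

The only estimate we need is the next one, shown in Appendix A.

**Lemma 3.** *If $\gamma K(s)\le1/2$, then*

$$
\|y^L-z\|^2+\gamma Q_\gamma(x,s)\le\|x-z-\gamma u(s)\|^2+4L\gamma^2m(s)^2. \tag{6}
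$$

Appendix B inserts it into the Robbins–Siegmund lemma, with the following result.

**Proposition 4.** *With probability one:*

1. *$\|x_n-z\|$ has a finite limit;*
2. *$\sum_n\gamma_{n+1}\,q_{\gamma_{n+1}}(x_n)<\infty$;*
3. *$\bar x_{n+1}^i-x_n\to0$ for all $i$.*

Let $\mathcal Z_0$ be a countable dense subset of $\mathcal Z$ containing $z$. Since $z$ was arbitrary, there is an event of probability one on which Prop. 4 holds for every point of $\mathcal Z_0$. Fix an outcome in this event.

*Some cluster point is a minimizer.* By Prop. 4-2) and $\sum\gamma_n=\infty$, we have $\liminf_n q_{\gamma_{n+1}}(x_n)=0$. By Prop. 4-1), $(x_n)$ is bounded. We can therefore extract from $(x_n,\gamma_{n+1})$ a subsequence $(a_k,t_k)$ such that

$$
a_k\to a\in\mathsf X,\qquad t_k\to0,\qquad q_{t_k}(a_k)\to0 .
$$

We claim that, for every $s$,

$$
\liminf_kQ_{t_k}(a_k,s)\ge2\sum_iD_i(a,s). \tag{7}
$$

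We may assume that the left side is finite, and pass to a subsequence along which it is a limit. Let $y_k^i$ be the points associated with $(a_k,t_k,s)$. Since the gaps are nonnegative,

$$
\|y_k^i-y_k^{i-1}\|^2\le4t_kQ_{t_k}(a_k,s)\to0 .
$$

Hence $y_k^i\to a$ for all $i$, and (7) follows from the continuity of $D_i(\cdot,s)$.

Each $s$ satisfies $t_kK(s)\le1/2$ for all large $k$. By (5), (7) and Fatou's lemma,

$$
2\big(H(a)-H(z)\big)\le\int\liminf_k\Big(\mathbf 1_{\{t_kK(s)\le1/2\}}\,Q_{t_k}(a_k,s)\Big)\mu(ds)\le\lim_kq_{t_k}(a_k)=0 .
$$

Thus $a\in\mathcal Z$.

*The whole sequence converges.* For $w\in\mathcal Z_0$, the sequence $\|x_n-w\|$ converges, and its limit is $\|a-w\|$ because $a$ is a cluster point. Therefore $\limsup_n\|x_n-a\|\le2\|a-w\|$. Since $a\in\mathcal Z$, we can take $w$ arbitrarily close to $a$, so $x_n\to a$. By Prop. 4-3), $\bar x_n^i\to a$ as well. The limit $X_\star=a$ is a r.v., being an almost sure limit of r.v. ∎

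**Remark.** It suffices to assume (3) at a single minimizer $z$. If $z'$ is another one, (5) forces $D_i(z',\xi)=0$ a.s. Then $z'$ minimizes $D_i(\cdot,\xi)$, which means that $u_i(\xi^i)\in\partial h_i(z',\xi^i)$. So the same maps $u_i$ satisfy (3) at $z'$.

## VI. Conclusion

The convergence theorem behind Snake has been proven in discrete time from a single inequality, with second moment conditions only on the Lipschitz constants and on the subgradients at one minimizer. Finite dimension was used to extract a convergent subsequence. A natural next question is whether the iterates converge weakly in a Hilbert space under the same moment conditions.

## Appendix: Proofs for Sec. V

### A. Proof of Lem. 3

We omit $s$ and write $d_i=y^i-y^{i-1}$. By the definition of the proximity operator, $-d_i/\gamma-\nabla f_i(y^{i-1})\in\partial g_i(y^i)$. Hence

$$
g_i(y^i)-g_i(z)\le-\big\langle d_i/\gamma+\nabla f_i(y^{i-1}),\,y^i-z\big\rangle .
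$$

The Lipschitz bound on $\nabla f_i$ gives $f_i(y^i)\le f_i(y^{i-1})+\langle\nabla f_i(y^{i-1}),d_i\rangle+\frac K2\|d_i\|^2$. With the convexity of $f_i$, this yields

$$
f_i(y^i)-f_i(z)\le\langle\nabla f_i(y^{i-1}),\,y^i-z\rangle+\tfrac K2\|d_i\|^2 .
$$

Add the two displayed inequalities, multiply by $2\gamma$, and use $\gamma K\le1/2$:

$$
\begin{aligned}
2\gamma\big(h_i(y^i)-h_i(z)\big)&\le-2\langle d_i,y^i-z\rangle+\tfrac12\|d_i\|^2\\
&=\|y^{i-1}-z\|^2-\|y^i-z\|^2-\tfrac12\|d_i\|^2 .
\end{aligned}
$$

Substitute $h_i(y^i)-h_i(z)=D_i(y^i)+\langle u_i,x-z\rangle+\langle u_i,y^i-x\rangle$ and sum over $i$:

$$
\|y^L-z\|^2+\gamma Q_\gamma(x)+\tfrac14\sum_i\|d_i\|^2\le\|x-z\|^2-2\gamma\langle u,x-z\rangle-2\gamma\sum_i\langle u_i,y^i-x\rangle .
$$

The first two terms on the right add up to at most $\|x-z-\gamma u\|^2$. Since $\|y^i-x\|\le\sum_j\|d_j\|$, the last one is at most

$$
\sum_{j=1}^L2\gamma m\|d_j\|\le4L\gamma^2m^2+\tfrac14\sum_j\|d_j\|^2 .
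$$

This proves (6). ∎

### B. Proof of Prop. 4

Let $\mathcal F_n=\sigma(x_0,\xi_1,\dots,\xi_n)$ and $\mathbb E_n=\mathbb E[\,\cdot\,|\,\mathcal F_n]$. We use the Robbins–Siegmund lemma [9] in the following form, which requires no integrability.

> If $W_n,A_n,B_n$ are finite, nonnegative, $\mathcal F_n$-measurable r.v. such that $\mathbb E_n[W_{n+1}]+A_n\le W_n+B_n$ and $\sum B_n<\infty$ a.s., then a.s. $W_n$ has a finite limit and $\sum A_n<\infty$.

(It follows from the a.s. convergence, for each $c\in\mathbb N$, of the nonnegative supermartingale $\mathbf 1_{\{W_0+\sum_{k<n}B_k\le c\}}\big(c+W_n+\sum_{k<n}(A_k-B_k)\big)$.)

The series $\sum_n\gamma_n^2\big(K(\xi_n)^2+m(\xi_n)^2\big)$ has finite expectation. Therefore

$$
\gamma_nK(\xi_n)\to0\quad\text{and}\quad\varepsilon_n:=\gamma_nm(\xi_n)\to0\qquad\text{a.s.} \tag{8}
$$

Set $\chi_0=1$ and $\chi_n=\mathbf 1_{\{\gamma_nK(\xi_n)\le1/2\}}$ for $n\ge1$. By (8), a.s. $\chi_n=1$ for all large $n$.

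Integrate (6) over $\{\gamma K\le1/2\}$. Its right side is nonnegative, so we may extend the integral on that side to all $s$. Since $u$ is centered, we get, with $C=(4L+1)\int m^2d\mu$,

$$
\int_{\{\gamma K\le1/2\}}\|y^L-z\|^2\,d\mu+\gamma q_\gamma(x)\le\|x-z\|^2+C\gamma^2 .
$$

Take $x=x_n$ and $\gamma=\gamma_{n+1}$, and put $W_n=\chi_n\|x_n-z\|^2$. Since $\xi_{n+1}$ is independent of $\mathcal F_n$, the inequality becomes

$$
\mathbb E_n[W_{n+1}]+\gamma_{n+1}q_{\gamma_{n+1}}(x_n)\le W_n+B_n,\qquad B_n=(1-\chi_n)\|x_n-z\|^2+C\gamma_{n+1}^2 .
$$

The r.v. $B_n$ is $\mathcal F_n$-measurable. Almost surely its first term vanishes for large $n$, so $\sum B_n<\infty$. The Robbins–Siegmund lemma gives 2). It also gives 1), because $W_n=\|x_n-z\|^2$ for large $n$.

Finally, a.s. (6) applies to every iteration from some index on, and it gives

$$
\tfrac14\sum_i\|\bar x_{n+1}^i-\bar x_{n+1}^{i-1}\|^2\le\big(\|x_n-z\|+\varepsilon_{n+1}\big)^2-\|x_{n+1}-z\|^2+4L\varepsilon_{n+1}^2 .
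$$

The right side tends to zero by 1) and (8). This proves 3). ∎
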